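# When Must a Hypergraph Generator Copy? A Square-Root Law and a Quadratic Threshold for Intensity-Driven Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph generators are asked to be faithful and novel at once. We study when this is possible in the Bernoulli–Poisson intensity model used by HYVINT, with $n$ nodes, $m$ hyperedges, intensities of order $1/n$, fixed latent dimension $K\ge2$, and $n\le m\le n^{O(1)}$. We call a generator faithful if, uniformly over the model, its whole output of $m$ hyperedges is asymptotically indistinguishable in total variation from a real sample.

First, the largest fraction of new hyperedges that a faithful generator can guarantee is $n^{-1/2+o(1)}$ throughout this range of $m$. The obstruction applies to every algorithm, uses fidelity only for mixtures of two product laws, and forces copying even when the training incidences are independent.

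Second, for well-conditioned latent factors there is a threshold at $m=n^{2+o(1)}$. Polynomially below it, every faithful generator has an instance on which it reproduces almost all co-occurring pairs and retains a constant fraction of the entropy of the training data. Polynomially above it, a conditional resampling scheme is faithful and retains a vanishing fraction. Our constructions are not claimed to be computationally efficient.

## 1 Introduction

Hypergraphs record group interactions such as joint authorship, shared symptoms and face-to-face meetings. A synthetic hypergraph is useful if it can stand in for the real one without being a copy of it. HYVINT (Hong, Xu and Yu 2026) pursues both aims with an intensity-driven latent model. About 80% of its distinct generated hyperedges are new, and its decoder experiments show fidelity falling as novelty rises. We ask how much of this conflict is unavoidable. Earlier work falls into three groups.

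**Latent embedding generators.** DDE (Wu, Yang, Xu and Zhu 2025) and HYVINT estimate node embeddings, learn a law for hyperedge embeddings, and decode new hyperedges. The analysis of HYVINT bounds one component of the Kullback–Leibler divergence between whole hypergraphs, normalized by the size of the incidence matrix. It does not address novelty or the unnormalized error.

**Distribution-preserving resampling.** Resampling given a sufficient statistic preserves the law of a sample exactly. Barber and Janson (2022) extend this idea to approximately sufficient statistics. Awan and Cai (2020) show that sampling from a fitted regular parametric model does not reproduce the joint law, and they propose a correction. Sample amplification (Axelrod et al. 2020, 2022) uses the same total variation criterion as we do, but asks for a larger output. Its lower bounds do not limit how much of a sample can be replaced at the same size.

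**Limits on novelty.** Chanpuriya et al. (2021) show that edge-independent graph generators with low overlap have few triangles, and they ask about limits for dependent models. Kalai and Vempala (2024) relate calibration to unseen outputs. *Copying Up to Coincidence* (2026) studies the price of novelty for the law of a single output. Brown et al. (2021) use mutual information to show that some prediction tasks require memorization.

These results leave room for optimism. An intensity model has only $O(nK)$ node parameters. When $m\gg n$, one might expect to keep about that many statistics and redraw everything else. For independent incidences this works: permuting each node's row of the incidence matrix is exactly faithful and keeps only the degrees.

We show that it fails once a second component is allowed. Suppose that authors slightly prefer co-authors on their own side of an unrecorded partition. The preference can be too weak to discover from the hypergraph, yet plain to an analyst who knows the partition. The generator does not know which partition matters, so it must preserve the evidence for almost all of them. That evidence essentially determines the hyperedges.

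Our contributions, for fixed $K\ge2$, intensities of order $1/n$, and $n\le m\le n^{O(1)}$, are as follows.

- We prove that the optimal guaranteed novelty of a faithful generator is $n^{-1/2+o(1)}$. The impossibility part is not specific to the Poisson link and also allows mean hyperedge size $n^{o(1)}$.
- For well-conditioned models, we show that $m=n^{2+o(1)}$ is the threshold for being faithful while forgetting almost all of the training data.
- We give a posterior score inequality that yields both impossibility results and applies to arbitrary generators.

## 2 Methodology

### 2.1 Preliminaries

A hypergraph is a list $H=(e_1,\dots,e_m)$ of subsets of $[n]$, and $N_H(e)$ is the multiplicity of $e$ in it. We say that $H$ *covers* a set if some hyperedge contains that set. Throughout, $n\to\infty$, $n\le m\le n^\kappa$, and $d=m/n$. The numbers $\kappa$, $K\ge2$ and $L\ge4K$ are fixed. Constants $c,C$ may depend on fixed parameters, and "whp" means with probability $1-o(1)$, uniformly over the class under discussion.

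We absorb the activity factors of HYVINT into the embeddings. To form a hyperedge, draw $\beta\sim G$ and include each node $i$ independently with probability $1-\exp(-\theta_i^\top\beta/n)$. The resulting law is

$$
P(e)=\int\prod_{i\in e}\big(\exp(\theta_i^\top\beta/n)-1\big)\,dG'(\beta),\qquad dG'=\exp\Big(-\sum_{i=1}^n\theta_i^\top\beta/n\Big)dG. \tag{1}
$$

The training data are $H\sim P^{\otimes m}$. We use two classes.

- $\mathcal P_K$ consists of the laws (1) with $\theta_i\in[1/L,L]^K$ and $G$ supported on $\{\beta\in\mathbb R_+^K:1/L\le\|\beta\|_1\le L\}$.
- The *well-conditioned* class $\mathcal R_K\subset\mathcal P_K$ also requires $n^{-1}\sum_i\theta_i\theta_i^\top\succeq I/L$ and $\mathbb E_G\beta\beta^\top\succeq I/L$.

In both classes, $P(e)\asymp n^{-r}$ for sets of any fixed size $r$, and the entropy of $H$ has order $m\log n$.

### 2.2 Fidelity, Novelty and Retention

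A *generator* is any randomized map from $H$ to a list $\widetilde H$ of $m$ subsets of $[n]$. Its fidelity error on a class $\mathcal P$ is

$$
\varepsilon(\mathcal P)=\sup_{P\in\mathcal P}d_{\rm TV}\big(\mathrm{Law}(\widetilde H),P^{\otimes m}\big),\qquad H\sim P^{\otimes m}.
$$

It is *faithful* on $\mathcal P$ if $\varepsilon(\mathcal P)\to0$. Equivalently, every test has asymptotically the same rejection probability on synthetic and real data.

We measure departure from the training data in three ways.

- $X=\#\{e:|e|\ge2,\ N_H(e)\ne N_{\widetilde H}(e)\}$ counts the sets whose multiplicity has changed.
- NHR, as in HYVINT, is the fraction of distinct generated hyperedges of size at least two that are absent from $H$.
- The *retention* is $I(H;\widetilde H)/(m\log n)$, with mutual information computed under a fixed $P$.

### 2.3 A Conditional Resampling Generator

Algorithm 1 is our generator for $\mathcal R_K$. Like approximate co-sufficient sampling, it conditions on statistics that are nearly sufficient. Here they are local polynomials in spectral embeddings, so no parametric form for $G$ is needed.

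**Algorithm 1: Conditional resampling**

*Input:* $H$, a number $\zeta\in(0,1]$ with $m\ge n^{2+\zeta}$, and a size cutoff $R$. Set

$$
m_0=\lceil n^{2+\zeta/2}\rceil,\quad k=\lfloor\log_n m-\zeta/2\rfloor,\quad h=n^{-\zeta/(8KR)},\quad J=\lceil8KR\kappa/\zeta\rceil .
$$

1. **Embed.** Let $\mathbf A$ be the adjacency matrix, with multiplicities, of the size-two hyperedges among $e_1,\dots,e_{m_0}$. Multiply its top $K$ orthonormal eigenvectors by $\sqrt n$, clip the entries to $[-KL^2,KL^2]$, and round them to multiples of $1/n$. Call the rows $\hat u_i$. For $e=\{i_1<\dots<i_r\}$, put $\hat u_e=(\hat u_{i_1},\dots,\hat u_{i_r})$.
2. **Summarize.** A feature is specified by a size $r\le R$, a set $T\subseteq[r]$ with $|T|\le k$, nodes $(j_a)_{a\in T}$, a cell of the grid of mesh $h$ in $\mathbb R^{Kr}$, and a monomial of degree less than $J$. Its value at $e$ is the monomial at $\hat u_e$ if $|e|=r$, $i_a=j_a$ for $a\in T$, and $\hat u_e$ lies in the cell. Otherwise its value is zero. Record the total of each feature over $e_{m_0+1},\dots,e_m$.
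3. **Resample.** Keep the first $m_0$ hyperedges, all hyperedges larger than $R$, and all sizes. Output a uniformly random completion with the recorded totals.

## 3 Theoretical analysis

All proofs are in the Supplementary Material. We begin with a product law $P_0$ that includes node $i$ with probability $p_i\in(0,s/n]$, where $1\le s=n^{o(1)}$. Let $\mathcal M(P_0)$ consist of the mixtures of two product laws whose inclusion odds are within factors $1\pm1/\log^2n$ of those of $P_0$.

**Theorem 3.1 (Fidelity forces copying).** Fix $\eta>0$. For every generator, when $H\sim P_0^{\otimes m}$,

$$
\mathbb P\big(X>m\,n^{-1/2+\eta}\big)\le\varepsilon(\mathcal M(P_0))+o(1).
$$

The term $o(1)$ does not depend on the generator.

The theorem applies to any model that contains $\mathcal M(P_0)$, whatever its link function. For the intensity model, its exponent is optimal.

**Theorem 3.2 (Square-root law).**

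(a) Some generator is faithful on $\mathcal P_K$ and has $\mathrm{NHR}\ge c/(\sqrt n\log n)$ whp for all $P\in\mathcal P_K$.

(b) Let $P_0\in\mathcal P_K$ be the product law with $p_i=1/n$, and fix $\eta>0$. Under $P_0$, every generator satisfies $\mathbb P(\mathrm{NHR}>n^{-1/2+\eta})\le\varepsilon(\mathcal P_K)+o(1)$.

Thus a generator whose NHR stays bounded away from zero whp on this law has $\varepsilon(\mathcal P_K)\to1$. No polynomial amount of training data changes this.

The proof uses a weak latent factor. Excluding weak factors does not remove the need to copy when $m$ is polynomially below $n^2$.

**Theorem 3.3 (Below the threshold).** Consider any generator, and let $\varepsilon=\varepsilon(\mathcal R_K)$.

(a) Let $m\le n^2$ and fix $\eta>0$. For some $P\in\mathcal R_K$, with probability at least $1-\varepsilon-o(1)$, at most $m^{3/2}n^{-1+\eta}$ pairs are covered by $H$ but not by $\widetilde H$.

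(b) If $m\le n^{2-\zeta}$ for a fixed $\zeta>0$, then for some $P\in\mathcal R_K$ the retention is at least $c\zeta(1-\varepsilon)-o(1)$.

In the range of (b), $H$ covers order $m$ pairs. By (a), a faithful generator then keeps all but a vanishing fraction of them.

**Theorem 3.4 (Above the threshold).** Fix $\zeta\in(0,1]$ and let $m\ge n^{2+\zeta}$. If $R\to\infty$ slowly enough, Algorithm 1 is faithful on $\mathcal R_K$, and its retention tends to zero uniformly on $\mathcal R_K$. Moreover, for each fixed $r$ with $m\le n^{r-\zeta}$, the expected number of indices $j$ such that $|e_j|\ge r$ and $e_j$ occurs in $\widetilde H$ is $o(m)$.

The exponent two has a simple heuristic explanation. Each embedding is uncertain at scale $d^{-1/2}$, so a shared hyperedge couples two embeddings in the posterior at scale $1/d$. The squares of these couplings sum to $m/d^2=n^2/m$. The generator can forget the co-occurrences once this sum is small.

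**Remark 3.5.** These results concern the law of the whole hypergraph. They do not contradict small error per hyperedge, or agreement on selected summaries. The threshold is for retention. Below it, Theorem 3.3 does not exclude rearranging the same pairs into different hyperedges.

## 4 Conclusion

In sparse intensity models of fixed dimension at least two, with polynomially many hyperedges, whole-hypergraph fidelity limits guaranteed novelty to $n^{-1/2+o(1)}$. Under good conditioning, a faithful generator can forget almost everything once $m$ is polynomially above $n^2$, and it cannot do so polynomially below. An efficient version of Algorithm 1, the factors $n^{o(1)}$, and hyperedges of polynomial size remain open.

## Supplementary Material

### A. Two Lemmas

Both lower bounds use a family

$$
P_z(e)=P_0(e)F_z(e)/Z(z),\qquad Z(z)=\mathbb E_0F_z,\qquad z\in(-1,1)^n,
$$

where $F_z(e)$ is positive and smooth on the closed cube.

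Let $b=\lceil\log^2n\rceil$ and $V(z)=-b\sum_i\log(1-z_i^2)$. Draw $z$ with density proportional to $e^{-V}$, draw $H\sim P_z^{\otimes m}$, and run the generator. The matrix $\nabla^2V$ is diagonal, with entries $2b(1+z_i^2)/(1-z_i^2)^2\ge2b$. Let $\Lambda$ be its largest entry. Then $|\partial_iV|\le\Lambda$, and $\Lambda\le5b$ when $\|z\|_\infty\le1/2$. Hence, for fixed $p\geq 1$,

$$
\mathbb E(\Lambda-5b)_+^p\le C_p\,n\,b^{p+1}(3/4)^{b-2p}=n^{-\omega(1)}. \tag{2}
$$

Define

$$
\ell_H=\sum_j\log F_z(e_j)-m\log Z(z),\qquad \sigma_H=\nabla\ell_H-\nabla V,\qquad D=\ell_H-\ell_{\widetilde H}.
$$

The generator sees only $H$. Therefore the law of $z$ given $(H,\widetilde H)$ is $\pi_H\propto e^{\ell_H-V}$.

For a vector field $g$, let $\delta_H(g)=\operatorname{div}g+\langle g,\sigma_H\rangle$. Integration by parts gives the Stein identities

$$
\mathbb E_{\pi_H}[\varphi\,\delta_H(g)]=-\mathbb E_{\pi_H}\langle\nabla\varphi,g\rangle,\qquad
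\mathbb E_{\pi_H}\delta_H(g)^2=\mathbb E_{\pi_H}\big[\operatorname{tr}((\nabla g)^2)-g^\top(\nabla\sigma_H)g\big].
$$

Boundary terms vanish, because our fields have poles of bounded order while the density vanishes to order $b$. If $\sup_z\|\nabla^2\ell_H\|\le1$, it follows that

$$
\mathbb E_{\pi_H}\delta_H(g)^2\le\mathbb E_{\pi_H}\big[\|\nabla g\|_F^2+(1+\Lambda)\|g\|^2\big]. \tag{3}
$$

The first lemma uses a weighted form of the score of Hyvärinen (2005) as a test of the generator. Put $t=\sqrt n\log^4n$, and let $\varepsilon$ bound the fidelity error on $\{P_z\}$.

**Lemma A.1.** Suppose that a set $\mathcal G$ of hypergraphs, symmetric matrices $W_H$, and a function $\tau(z)$ satisfy the following.

1. Whp, $H\in\mathcal G$.
2. For $H\in\mathcal G$, we have $\sup_z\|\nabla^2\ell_H\|\le1$, $\|\nabla\ell_H(0)\|\le\sqrt n$, and $0\preceq W_H\preceq2I$.
3. Whp, $|\operatorname{tr}(W_H\nabla\sigma_H(z))-\tau(z)|\le t$.

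Then, with probability at least $1-\varepsilon-o(1)$, both $H$ and $\widetilde H$ lie in $\mathcal G$ and

$$
\nabla D^\top W_{\widetilde H}\nabla D+\operatorname{tr}\big((W_{\widetilde H}-W_H)\nabla\sigma_H\big)\le4t. \tag{4}
$$

*Proof.* Write $\sigma,W$ for the quantities attached to $H$, and $\tilde\sigma,\widetilde W$ for those attached to $\widetilde H$. Consider $g=W\sigma$ on $\{H\in\mathcal G\}$, and $g=\widetilde W(2\tilde\sigma-\sigma)$ on $\{H,\widetilde H\in\mathcal G\}$. In both cases, hypothesis 2 gives $\|g\|+\|\nabla g\|_F\le C\sqrt n(1+\Lambda)$. By (2) and (3), the second moment of $\delta_H(g)$ on the stated event is $O(n\log^6n)=o(t^2)$. So, outside probability $o(1)$, we have $|\delta_H(g)|\le t$ on that event.

Consequently, $(z,H)$ satisfies whp

$$
H\in\mathcal G,\qquad|\delta_H(W\sigma)|\le t,\qquad|\operatorname{tr}(W\nabla\sigma)-\tau|\le t.
$$

The law of $(z,\widetilde H)$ is within $\varepsilon$ of that of $(z,H)$. It therefore satisfies the same three conditions with probability at least $1-\varepsilon-o(1)$.

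Since $\nabla D=\sigma-\tilde\sigma$, expanding both sides verifies the identity

$$
\delta_{\widetilde H}(\widetilde W\tilde\sigma)+\operatorname{tr}(\widetilde W\nabla\tilde\sigma)
=\nabla D^\top\widetilde W\nabla D+\operatorname{tr}(\widetilde W\nabla\sigma)+\delta_H\big(\widetilde W(2\tilde\sigma-\sigma)\big).
$$

Thus the first two terms on the right sum to at most $\tau+3t$. Subtract $\operatorname{tr}(W\nabla\sigma)\ge\tau-t$. ∎

The second lemma is a discrepancy argument in the style of Friedman, Kahn and Szemerédi (1989).

**Lemma A.2.** Let $1\le q=n^{o(1)}$, and let the $e_j$ be i.i.d. with $\mathbb P(S\subseteq e_j)\le(q/n)^{|S|}$ for $|S|\le2$. Fix at most $2^n$ maps $M$ from sets to symmetric $n\times n$ matrices. Assume that $M(e)$ has zero diagonal, has entries in $[-1,1]$, is supported on $e\times e$, and vanishes if $|e|>q$. Then whp all degrees are at most $n^{o(1)}d$, and

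$$
\max_M\Big\|\sum_j\big(M(e_j)-\mathbb EM(e_j)\big)\Big\|\le n^{o(1)}\sqrt d .
$$

*Proof.* The degree bound follows from Bernstein's inequality.

A nonnegative vector of norm at most one, sorted decreasingly, equals $\sum_k(x_k-x_{k+1})\mathbf 1_{[k]}$, where $x_{n+1}=0$. Summation by parts and Cauchy–Schwarz give $\sum_k(x_k-x_{k+1})\sqrt k\le\sqrt{1+\log n}$. After splitting vectors into positive and negative parts, it suffices to bound the bilinear form at $(\mathbf 1_S,\mathbf 1_T)$ by $n^{o(1)}\sqrt{\mu n}$, where $\mu=d|S||T|/n$ and $1\le|S|\le|T|$.

Suppose that $\mu\ge n$. The uncentered summands are bounded by $q^2$ and have total variance at most $q^4\mu$. Bernstein's inequality gives the bound $Cq^2\sqrt{\mu n}$ with failure probability $2e^{-3n}$. There are at most $8^n$ choices of $(M,S,T)$.

Suppose that $\mu<n$. Count the triples $(j,i,i')$ with $|e_j|\le q$, $i\in e_j\cap S$, $i'\in e_j\cap T$ and $i\ne i'$. This count dominates the uncentered form in absolute value for every $M$, and its mean is at most $q^2\mu$. It is at most $n^{o(1)}d|S|$ by the degree bound. It is also at most $Cq^2(\mu+|T|\log n)$, by Bernstein's inequality and a union bound over at most $n^{2|T|}$ pairs for each value of $|T|$. Finally,

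$$
\min\{d|S|,\ \mu+|T|\}\le\mu+\sqrt{d|S||T|}\le2\sqrt{\mu n}.\qquad∎
$$

### B. Proof of Theorem 3.1

As $\eta$ is arbitrary, it suffices to prove the bound $X\le mn^{-1/2+2\eta+o(1)}$. Set

$$
q=\lceil10s+\log^2n\rceil,\qquad\gamma=n^{-\eta}d^{-1/2}.
$$

Let $\xi$ equal $1/q$ with probability $\gamma$, and $-\gamma/((1-\gamma)q)$ otherwise. Then $\mathbb E\xi=0$ and $\mathbb E|\xi|^j\le2\gamma q^{-j}$ for $j\ge1$. Take

$$
F_z(e)=\mathbb E_\xi\prod_{i\in e}(1+\xi z_i).
$$

For each value of $\xi$, this multiplies the odds of node $i$ by $1+\xi z_i$. Hence $P_z\in\mathcal M(P_0)$.

**Step 1: The data do not reveal the perturbation.** Let $z'$ be an independent copy of $z$. Put

$$
\phi(x,y)=\prod_i(1+w_i)=\sum_{j,k}\phi_{jk}x^jy^k,\qquad w_i=p_i(xz_i+yz_i'+xyz_iz_i').
$$

For complex $|x|,|y|\le2/q$, we have $\sum|w_i|\le1/2$ and $\sum|w_i|^2\le1/n$. Therefore $\phi=1+\sum w_i+O(\mathcal E)$, where

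$$
\mathcal E=\frac{(\sum p_iz_i)^2+(\sum p_iz_i')^2+(\sum p_iz_iz_i')^2}{q^2}+\frac1n\le2 .
$$

Cauchy's estimate gives $|\phi_{jk}|\le C\mathcal E(q/2)^{j+k}$ when $\max(j,k)\ge2$. With $\xi'$ an independent copy of $\xi$, we have $\mathbb E_0F_zF_{z'}=\mathbb E\phi(\xi,\xi')$ and $Z(z)=\mathbb E\phi(\xi,0)\ge1/2$. Since $\mathbb E\xi=0$,

$$
\mathbb E_0F_zF_{z'}-Z(z)Z(z')=\sum_{j,k\ge2}(\phi_{jk}-\phi_{j0}\phi_{0k})\,\mathbb E\xi^j\,\mathbb E\xi^k=O(\gamma^2\mathcal E).
$$

After division by $q$, each of the three sums in $\mathcal E$ is centered and sub-Gaussian with variance proxy $1/n$. Thus

$$
1+\chi^2\big(\mathbb E_zP_z^{\otimes m}\,\big\|\,P_0^{\otimes m}\big)
=\mathbb E_{z,z'}\Big(\frac{\mathbb E_0F_zF_{z'}}{Z(z)Z(z')}\Big)^m
\le\mathbb E\exp(Cn^{1-2\eta}\mathcal E)\to1 .
$$

Events depending only on $(H,\widetilde H)$ therefore have the same probability, up to $o(1)$, under the mixture and under $P_0$.

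**Step 2: Derivatives.** For $|e|\le q$, the function $F_z(e)-1$ and all its partial derivatives are $O(\gamma)$. So, for derivatives of any fixed positive order,

$$
\partial^\alpha\log F_z(e)=\partial^\alpha F_z(e)+O(\gamma^2).
$$

Both derivatives vanish unless all indices lie in $e$. Write $\partial_S=\prod_{i\in S}\partial_i$. For $S\subseteq e$ of fixed size $r\ge2$,

$$
\partial_S\log F_z(e)=\mathbb E\Big[\xi^r\prod_{i\in e\setminus S}(1+\xi z_i)\Big]+O(\gamma^2)\ge\frac{\gamma}{4q^r}-O(\gamma^2)\ge\frac{\gamma}{5q^r}. \tag{5}
$$

From $Z=\mathbb E_\xi\prod_i(1+p_i\xi z_i)$ we also get $Z-1=O(\gamma)$, $\partial_iZ=O(\gamma/n)$ and $\partial_i\partial_jZ=O(\gamma/n^2)$.

**Step 3: The score lemma.** Put $r_0=\lceil2\kappa\rceil+1$. Let $\mathcal G$ be defined by four conditions:

- (a) all hyperedges have size at most $q$;
- (b) no two entries of the list share $r_0$ nodes;
- (c) $\sup_z\|\nabla^2\ell_H\|\le1$;
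- (d) $\mathbb E_{\pi_H}(\Lambda-5b)_+\le m^{-2}$.

Condition (d) holds whp by (2) and Markov's inequality. By Step 1, we may check the others under $P_0$. Condition (a) follows from $\mathbb E_0\exp(|e|)\le\exp(2s)$. Condition (b) fails with probability at most $m^2n^{r_0}(s/n)^{2r_0}=o(1)$. For (c), write

$$
\nabla^2\ell_H=\sum_j\big(\nabla^2F_z(e_j)-\mathbb E_0\nabla^2F_z\big)+\sum_j\nabla^2(\log F_z-F_z)(e_j)+m\nabla^2(Z-\log Z).
$$

The first term is multilinear in $z$, so its norm is largest at one of the $2^n$ vertices of the cube. Truncating to $|e|\le q$ changes its centering by $n^{-\omega(1)}$. Lemma A.2 then bounds it by $n^{o(1)}\gamma\sqrt d=o(1)$. By Step 2 and the degree bound, the other two terms have absolute row sums at most $n^{o(1)}\gamma^2d=o(1)$. This proves (c).

Take $W_H=I$. We have $\nabla\ell_H(0)=0$, because $\mathbb E\xi=0$. On (a), $\operatorname{tr}\nabla\sigma_H$ equals a function of $z$ plus

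$$
\sum_j\mathbf 1\{|e_j|\le q\}\operatorname{tr}\nabla^2\log F_z(e_j).
$$

Given $z$, these summands are independent. They are $O(q\gamma^2)$, since $F_z$ is multilinear. Their total variance is $O(n)$, which gives hypothesis 3.

Lemma A.1 now shows that, with probability at least $1-\varepsilon-o(1)$, we have $H,\widetilde H\in\mathcal G$ and $\|\nabla D(z)\|^2\le4t$.

For $H,\widetilde H\in\mathcal G$, set $A_k=\mathbb E_{\pi_H}\|\nabla^kD\|_F^2$. The Brascamp–Lieb inequality states that $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$ for a density $e^{-U}$ on a convex set with $\nabla^2U\succeq I$. It applies to $\pi_H$. Since $\|\nabla D\|$ is 2-Lipschitz, its variance is at most 4. Chebyshev's inequality then shows that, with probability at least $1-\varepsilon-o(1)$,

$$
H,\widetilde H\in\mathcal G\quad\text{and}\quad A_1\le Ct. \tag{6}
$$

This event does not involve $z$, so the same bound holds under $P_0$. The rest of the proof is deterministic on (6).

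**Step 4: Higher derivatives.** Put $\Delta(e)=N_H(e)-N_{\widetilde H}(e)$. The normalizers cancel, so

$$
D=\sum_e\Delta(e)\log F_z(e).
$$

For fixed $k$ and large $n$, Step 2 gives $\|\nabla^kD\|_F\le Cm\gamma q^{k/2}\le m$.

For $k\ge2$, sum the first Stein identity over all index sequences $\alpha$ of length $k-1$:

$$
A_k=-\sum_\alpha\mathbb E_{\pi_H}\big[\partial^\alpha D\;\delta_H(\nabla\partial^\alpha D)\big].
$$

By Cauchy–Schwarz, (3) and (d),

$$
A_k^2\le A_{k-1}(A_{k+1}+6bA_k+1).
$$

With $a_k=A_k+1$, this yields $a_k^2\le a_{k-1}(a_{k+1}+7ba_k)$. Hence the ratios $\rho_k=a_k/a_{k-1}$ satisfy $\rho_k\le\rho_{k+1}+7b$.

For each fixed $p$, we have $\rho_{k+1}\cdots\rho_{k+p}=a_{k+p}/a_k\le2m^2$. One of these factors is at most $(2m^2)^{1/p}$, so $\rho_k\le7bp+(2m^2)^{1/p}$. As $p$ is arbitrary, $\rho_k\le n^{o(1)}$. Together with (6), this gives

$$
A_r\le n^{1/2+o(1)}\quad\text{for every fixed }r. \tag{7}
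$$

**Step 5: Counting changes.** Call a set $S$ *one-sided* if the numbers $\Delta(e)$ for $e\supseteq S$ are not all zero and the nonzero ones have a common sign. Let $U_r$ be the number of one-sided $r$-sets. By (5), each has $|\partial_SD|\ge\gamma/(5q^r)$ for all $z$. Thus (7) gives

$$
U_r\le25q^{2r}A_r/\gamma^2\le mn^{-1/2+2\eta+o(1)}\qquad(2\le r\le r_0+1).
$$

Let $X_r=\#\{e:|e|\ge r,\ \Delta(e)\ne0\}$, and consider a set $e$ counted by $X_{r_0}$. By (b), it occurs in exactly one of the two lists. Fix an $r_0$-subset $S$ of $e$.

If the other list does not cover $S$, then $S$ is one-sided, and we charge $e$ to $S$. Otherwise a unique hyperedge $e'\ne e$ of the other list contains $S$. Choose $i\in e\triangle e'$. Exactly one hyperedge in the two lists contains $S\cup\{i\}$, so this set is one-sided, and we charge $e$ to it. Using (b) to bound the number of charges,

$$
X_{r_0}\le U_{r_0}+2(r_0+1)U_{r_0+1}.
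$$

An $r$-set with $\Delta\ne0$ is either one-sided or contained in a larger set with $\Delta\ne0$. Hence $X_r\le U_r+(1+q^r)X_{r+1}$. Descending from $r_0$ to 2 gives the required bound on $X=X_2$. ∎

### C. Proof of Theorem 3.2

**Part (a).** The construction adapts the learn-and-mix amplifier of Axelrod et al. (2022). Let $r=\lceil\kappa\rceil+1$, and let $P_r$ be the law of a hyperedge given that its size is $r$. It is within constant factors of the uniform law.

We first build a finite net. In (1), truncate each series $\exp(\theta_i^\top\beta/n)-1$ at a large fixed order. This changes $n^rP(e)$ by $O(m^{-2})$. The truncated expression is a Lipschitz function of $(\theta_i)_{i\in e}$ and boundedly many bounded moments of $G'$. Partition all embeddings and these moments into cells of side $m^{-2}$, and select one model from each nonempty cell. This gives $\exp(O(n\log n))$ candidate laws on $r$-sets. One of them, $f_0$, satisfies $P_r/f_0=1+O(m^{-2})$.

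Whp, the first half of $H$ contains $N\ge cm$ hyperedges of size $r$. Let $\widehat P_r$ maximize their likelihood over the net. Under $f_0$, Markov's inequality shows that a candidate $f$ has likelihood at least that of $f_0$ with probability at most

$$
\Big(\sum\sqrt{ff_0}\Big)^N\le\exp\Big(-\frac N2\sum(\sqrt f-\sqrt{f_0})^2\Big).
$$

Also $P_r^{\otimes N}\le Cf_0^{\otimes N}$. A union bound controls the squared Hellinger error of $\widehat P_r$. All likelihood ratios are bounded, so whp

$$
\chi^2(\widehat P_r\|P_r)\le Cn\log n/m .
$$

Keep the first half. In the second half, independently replace each hyperedge of size $r$, with probability $\nu=1/(\sqrt n\log n)$, by a draw from $\widehat P_r$. Given the first half, the second half of the output is i.i.d. from a law $P'$ with $\chi^2(P'\|P)\le\nu^2\chi^2(\widehat P_r\|P_r)$. Whp its total Kullback–Leibler divergence is $O(1/\log n)$. Pinsker's inequality gives fidelity.

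Whp there are at least $c\nu m$ replacements. Each coincides with a training hyperedge or another replacement with probability $O(m/n^r)=o(1)$. So whp at least half are new and distinct, which proves (a).

**Part (b).** For large $n$ we have $\mathcal M(P_0)\subset\mathcal P_K$: take $G$ supported on two coordinate vectors, and use the corresponding embedding coordinates for the two components. Whp $H$ has at least $cm$ distinct hyperedges of size $r_0$. Then $\mathrm{NHR}\le X/(cm-X)$ whenever $X<cm$. We may assume $\eta<1/2$, and Theorem 3.1 with $\eta/2$ completes the proof. ∎

### D. Proof of Theorem 3.3

Let $G$ be uniform on the $K$ coordinate vectors. Let $\theta_{ik}=2$ if $i\equiv k\pmod K$, and $\theta_{ik}=1$ otherwise. In this section $P_0$ denotes the resulting mixture of $K$ product laws. Both matrices in the definition of $\mathcal R_K$ are at least $(1/K-o(1))I$.

Let $w(e)$ be the conditional probability of the first component given $e$. Then $\min\{w(e),1-w(e)\}\ge C^{-|e|-1}$. With $\gamma=n^{-\eta}d^{-1/2}$, take

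$$
F_z(e)=1-w(e)+w(e)\prod_{i\in e}(1+\gamma z_i).
$$

This changes the odds in the first component, and the mixture weights, by factors $1+O(\gamma)$. Hence, for large $n$,

$$
P_z\in\mathcal R_K,\qquad P_z(S\subseteq e)\le(3/n)^{|S|},\qquad|P_z(e)/P_0(e)-1|\le C\gamma2^{|e|}. \tag{8}
$$

Let $q=\lceil\log n/\sqrt{\log\log n}\rceil$. Then $C^q=n^{o(1)}$ and $P_z(|e|>q)\le3^q/q!=n^{-\omega(1)}$.

**Second derivatives.** Put $w_z=w(e)\prod_{i\in e}(1+\gamma z_i)/F_z(e)$. For distinct $i,j\in e$,

$$
\partial_i\partial_j\log F_z(e)=\frac{\gamma^2w_z(1-w_z)}{(1+\gamma z_i)(1+\gamma z_j)}\in[0,\gamma^2].
$$

This is at least $n^{-o(1)}\gamma^2$ when $|e|\le q$. The diagonal entries are $O(\gamma^2)$. Moreover,

$$
Z=1-\frac1K+\frac1K\prod_i(1+\gamma p_iz_i),
$$

where $p_i\le2/n$ are the inclusion probabilities of the first component. So all entries of $\nabla^2\log Z$ are $O(\gamma^2/n^2)$.

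Let $\Gamma_{ij}$ count the hyperedges of $H$ containing $i\ne j$, and set $\Gamma_{ii}=0$. Let $\Phi_{ij}=\sum_l\partial_i\partial_j\log F_z(e_l)$. If all sizes are at most $q$, then for $i\ne j$,

$$
\partial_i\partial_j\ell_H=\Phi_{ij}+O(\gamma^2m/n^2),\qquad n^{-o(1)}\gamma^2\Gamma_{ij}\le\Phi_{ij}\le\gamma^2\Gamma_{ij}. \tag{9}
$$

**Hypotheses of Lemma A.1.** Take $W_H=I-\gamma(\Gamma-\mathbb E_0\Gamma)$. Let $\mathcal G$ require hypothesis 2, sizes at most $q$, and

$$
\sum_{i\ne j}\Gamma_{ij}(\Gamma_{ij}-1)\le d^2\log n. \tag{10}
$$

These conditions hold whp under every $P_z$, for the following reasons.

- The left side of (10) has mean at most $81d^2$.
- Row sums and the degree bound give $\sup\|\nabla^2\ell_H\|\le n^{o(1)}\gamma^2d=o(1)$.
- The variable $\partial_i\ell_H(0)$ is $\gamma\sum_lw(e_l)\mathbf 1\{i\in e_l\}$ minus its mean under $P_0$. By (8), its mean and variance under $P_z$ are $O(\gamma^2d)$. Hence $\mathbb E\|\nabla\ell_H(0)\|^2=o(n)$.
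- Lemma A.2 and (8) give $\|W_H-I\|\le\gamma(n^{o(1)}\sqrt d+C\gamma d)=o(1)$.

For hypothesis 3, note that $\sum\Gamma_{ij}\le q^2m$ on $\mathcal G$. By (9) and (10),

$$
\operatorname{tr}(W_H\nabla\sigma_H)=\operatorname{tr}\nabla\sigma_H-\gamma\sum_{i\ne j}\Phi_{ij}+O(\gamma^3d^2\log^2n).
$$

The remainder is $o(t)$, since $\gamma^3d^2\le\sqrt d\le\sqrt n$. Given $z$, the main term is a constant plus an i.i.d. sum with variance $O(m\gamma^4)=O(n)$. Hypothesis 3 follows.

**Part (a).** Let $\widetilde\Gamma$ be the count matrix of $\widetilde H$, and let $Y$ count the pairs covered by $H$ but not by $\widetilde H$. Dropping the nonnegative first term of (4) gives

$$
\gamma\sum_{i\ne j}(\Gamma_{ij}-\widetilde\Gamma_{ij})\,\partial_i\partial_j\ell_H\le4t .
$$

Insert (9). Each pair counted by $Y$ contributes at least $n^{-o(1)}\gamma^3$ through $\Phi$. The negative contributions through $\Phi$ are controlled by (10) for $\widetilde H$, because

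$$
(\widetilde\Gamma_{ij}-\Gamma_{ij})_+\Gamma_{ij}\le\widetilde\Gamma_{ij}(\widetilde\Gamma_{ij}-1).
$$

The remainders in (9) contribute $O(\gamma^3q^2d^2)$. Therefore

$$
Y\le n^{o(1)}(t\gamma^{-3}+d^2)\le m^{3/2}n^{-1+3\eta+o(1)} .
$$

This bound, together with $H,\widetilde H\in\mathcal G$, holds with probability at least $1-\varepsilon-o(1)$ on average over $z$. It therefore does so for some fixed $z$. Rescaling $\eta$ proves (a).

**Part (b).** Choose $\eta$ so small that this bound gives $Y=o(m)$, and fix the corresponding $z$. Whp at least $2cm$ entries of $H$ have size two. On the event above, at most $Y+d^2\log n=o(m)$ of them are not covered by $\widetilde H$.

Let $\mathcal B$ be the event that $\widetilde H\in\mathcal G$ and that at least $cm$ entries of $H$ are pairs covered by $\widetilde H$. Then $\mathbb P(\mathcal B)\ge1-\varepsilon-o(1)$.

For a fixed $\widetilde H\in\mathcal G$, an independent hyperedge is such a pair with probability at most $9q^2m/n^2\le n^{-\zeta/2}$. So $\mathcal B$ has probability at most $2^mn^{-c\zeta m/2}$ under the product of the marginals. By data processing,

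$$
I(H;\widetilde H)\ge\mathbb P(\mathcal B)\big(\tfrac12c\zeta m\log n-m\big)-\log2 .\qquad∎
$$

### E. Proof of Theorem 3.4

First fix $R$. Constants may depend on $R$ unless stated otherwise.

**Embeddings.** Let $\Theta$ have rows $\theta_i^\top$, and let $M=\int\beta\beta^\top dG'\succeq cI$. By (1),

$$
\mathbb E\mathbf A=\frac{m_0}{n^2}(\Theta M\Theta^\top+E),
$$

where $E$ has diagonal entries $O(1)$ and other entries $O(1/n)$. Thus $\|E\|\le C$, while $\Theta M\Theta^\top$ has rank $K$ and $K$-th eigenvalue at least $cn$.

The matrix $\mathbf A$ is a sum of independent matrices of norm at most one, with variance parameter $O(m_0/n)$. The matrix Bernstein inequality gives $\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt{m_0\log n/n}$ whp.

By the Davis–Kahan theorem, the top eigenvectors are accurate, up to rotation, to a constant times the perturbation divided by the eigengap. So there is a matrix $U$ with $U^\top U=nI$ and the same column space as $\Theta$, whose rows satisfy

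$$
\frac1n\sum_i\|\hat u_i-u_i\|^2\le C\Big(\frac{n\log n}{m_0}+\frac1{n^2}\Big)\le n^{-1-\zeta/3}. \tag{11}
$$

Good conditioning gives $\|u_i\|\le KL^2$, so clipping does not increase the error. Rounding contributes $O(n^{-2})$. Also $\theta_i=Bu_i$ for a matrix $B$ of bounded norm. We condition on the first $m_0$ hyperedges and assume (11).

**Approximate sufficiency.** Fix $1\le r\le R$, and hold $G'$ fixed. The function

$$
(x_1,\dots,x_r)\mapsto\log\int\prod_{a=1}^rn\big(\exp(x_a^\top\beta/n)-1\big)\,dG'(\beta)
$$

has uniformly bounded derivatives of each fixed order on $[1/(2L),2L]^{Kr}$. Multiply it by a smooth cutoff that is supported there and equals one on $[1/L,L]^{Kr}$, and substitute $x_a=By_a$. We obtain a function $f$ on $\mathbb R^{Kr}$ with bounded derivatives such that $\log(n^rP(e))=f(u_e)$.

For $T\subseteq[r]$, let $f_T(e)$ be $f$ evaluated at $u_{i_a}$ in the positions $a\in T$ and at $\hat u_{i_a}$ elsewhere. Put $\psi_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f_T$. Möbius inversion and the fundamental theorem of calculus give

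$$
f(u_e)=\sum_{S\subseteq[r]}\psi_S(e),\qquad|\psi_S(e)|\le C\prod_{a\in S}\|u_{i_a}-\hat u_{i_a}\| .
$$

Once the nodes in the positions $T$ are fixed, $f_T$ is a smooth function of $\hat u_e$. Taylor expansion on each cell shows that, for $|T|\le k$, it is within $Ch^J\le C/m$ of a linear combination of features. The same then holds for $\sum_{|S|\le k}\psi_S$. Call the resulting combination $g$.

The difference $f(u_e)-g(e)$ is bounded, and $P_r$ is within constant factors of the uniform law. By (11),

$$
\mathbb E_{P_r}\big(f(u_e)-g(e)\big)^2\le C\big(m^{-2}+n^{-(k+1)(1+\zeta/3)}\big)=o(1/m).
$$

The last step uses $k\ge2$, which gives $(k+1)(1+\zeta/3)\ge k+1+\zeta>\log_nm+\zeta/2$.

Define $Q$ to have the same size law as $P$, to agree with $P$ on sets larger than $R$, and to have $Q_r\propto e^g$ for $1\le r\le R$. Using $\log x\le x-1$,

$$
d_{\rm KL}(P_r\|Q_r)\le\mathbb E_{P_r}\big[e^{g-f}-1-(g-f)\big]\le C\,\mathbb E_{P_r}(f-g)^2=o(1/m).
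$$

Under $Q^{\otimes(m-m_0)}$, the probability of a list depends only on its sizes, its large hyperedges and its feature totals. The resampling step therefore preserves this law exactly. Its error under $P$ is at most

$$
2\,d_{\rm TV}\big(P^{\otimes(m-m_0)},Q^{\otimes(m-m_0)}\big)=o(1).
$$

Averaging over the first $m_0$ hyperedges proves fidelity.

**Retention.** The mutual information is at most the entropy of what the algorithm keeps. This has four parts.

- The first $m_0$ hyperedges contribute $O(m_0\log n)=o(m)$.
- The sizes contribute $O(m)$.
- There are $O(n^kh^{-KR})=O(mn^{-3\zeta/8})$ features that can be nonzero. By rounding, each total takes $n^{O(1)}$ values. They contribute $o(m)$.
- Given the sizes, the large hyperedges contribute at most $m\log n\cdot\mathbb E[|e|\mathbf 1\{|e|>R\}]\le C'm\log n/R$, where $C'$ does not depend on $R$.

The retention is thus at most $C'/R+o(1)$. For each fixed $R$, all the bounds are uniform on $\mathcal R_K$. Letting $R\to\infty$ slowly enough makes both the fidelity error and the retention tend to zero.

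**Repeated hyperedges.** Let $N$ count the indices $j$ with $|e_j|\ge r$ and $e_j$ in $\widetilde H$. For a fixed $\widetilde H$, an independent hyperedge has this property with probability at most $m(L^2/n)^r\le Cn^{-\zeta}$. The Donsker–Varadhan inequality, applied to $\zeta N\log n$ against the product of the marginals, gives

$$
\zeta\log n\cdot\mathbb EN\le I(H;\widetilde H)+m\log(1+C)=o(m\log n).
$$

Hence $\mathbb EN=o(m)$. ∎
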